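# A Short Proof of Output Regulation for Linear Aperiodic Sampled-Data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Basu, Ferrante and Yoon on the regulation of linear plants whose sampling intervals lie between two positive bounds. The theorem assumes that the continuously measured loop is Hurwitz and that the error of a hybrid observer admits a quadratically bounded, strict Lyapunov function. It concludes a non-resonance condition and global exponential stability of the hybrid closed loop. We obtain the first conclusion from one rank inequality and the second from one exponential rescaling. The first conclusion uses the usual convention that each block of the internal model contains all exosystem frequencies, and an example shows that it can fail otherwise. The second needs no condition on the internal model.

## I. Introduction

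In output regulation, a controller must stabilize a plant and remove from its error the signals produced by a known exosystem. With continuous measurements, this is done by placing a copy of the exosystem in each error channel [3]–[5]. Basu, Ferrante and Yoon [1] treat the case in which the error is measured only at irregular instants. Their post-processing regulator keeps a continuous-time design and drives its internal model by a hybrid observer. Theorem 3 of [1], our subject, shows that this works. Their other architecture, pre-processing, adapts the stabilization result of [6].

The proof in [1] approaches non-resonance through rank tests for stabilizability and detectability. For stability, it solves a Lyapunov equation, builds a composite Lyapunov function, and applies Young's inequality twice. This leaves three matrix inequalities in two auxiliary parameters, which in general can be met only after scaling the Lyapunov matrix. The closest later work we know is [2], on Poisson sampling. It keeps the rank tests, weights the observer error exponentially, and then estimates a convolution of two decaying exponentials. A separation principle for a related observer-based loop is given in [7].

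### A. Contribution

We prove both items of [1, Theorem 3] in a few lines, with no auxiliary lemma.

- For non-resonance, we write the shifted closed-loop matrix as a sum of two matrices and compare ranks. Stabilizability and detectability tests are not needed.
- For stability, we multiply the observer state and the estimation error by the same exponential. What remains is that a Hurwitz system with a bounded input has a bounded state. No Lyapunov equation, composite function or cross-term estimate is needed.

The ingredients are classical. Counting eigenvectors of the internal model underlies the internal model principle; see [3], [5, Lemmas 1.26 and 1.27], and especially [8, Section 6]. Exponential weighting is a standard device, and the passage from ordinary to hybrid time is as in [9, Lemma 1]. Our contribution is the shorter route, together with an example that identifies the hypothesis on which non-resonance depends.

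Section II states the problem, and Section III describes the regulator and its hybrid model. Section IV gives the proof, its consequence for the regulated output, a brief treatment of pre-processing, and the example. Section V concludes.

### B. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $|x|_{\mathcal A}$ is the distance from $x$ to the set $\mathcal A$. We write $\sigma(A)$ for the spectrum of $A$, $\operatorname{He}(A)=A+A^{\mathrm T}$, and $\operatorname{col}$ for vertical stacking. Ranks and kernels of complex matrices are taken over $\mathbb C$.

### C. Preliminaries on Hybrid Systems

We use the framework of [10]. A solution $\phi$ is indexed by the elapsed time $t$ and the number of jumps $j$. It is *maximal* if it cannot be extended, and *complete* if its domain is unbounded.

**Definition 1** ([11]). A closed set $\mathcal A$ is *globally exponentially stable* (GES) if there are $k,r>0$ such that every maximal solution $\phi$ is complete and satisfies
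$$|\phi(t,j)|_{\mathcal A}\le k\,e^{-r(t+j)}|\phi(0,0)|_{\mathcal A}\qquad\forall (t,j)\in\operatorname{dom}\phi .$$

## II. Problem Formulation

The plant and the exosystem are
$$\dot x_p=A_px_p+B_pu+E_pw,\qquad e_p=C_px_p-F_pw,\qquad \dot w=Sw, \tag{1}$$
where $e_p\in\mathbb R^p$, $w\in\mathbb R^q$, and $\sigma(S)$ lies on the imaginary axis. The error is measured at times $t_k$ with $0\le t_1\le T_2$ and $0<T_1\le t_{k+1}-t_k\le T_2$. The goal is exponential stability when $w=0$, and exponential decay of $e_p$ for every $w$.

The internal model has $n_z$ states and is given by
$$G_1=\operatorname{diag}(\beta_1,\dots,\beta_p),\qquad G_2=\operatorname{diag}(\gamma_1,\dots,\gamma_p),$$
where each $(\beta_i,\gamma_i)$ is a controllable single-input pair. In the standard $p$-copy construction [5], which [1] follows, the minimal polynomial of $S$ divides the characteristic polynomial of every $\beta_i$. In particular,
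$$\sigma(S)\subset\sigma(\beta_i),\qquad i=1,\dots,p. \tag{2}$$
The text of [1] abbreviates the spectral requirement to $\sigma(G_1)=\sigma(S)$. This implies (2) when $p=1$. For $p>1$ it has to be read block by block, since otherwise the non-resonance claim of [1] is false (Section IV-B).

## III. Solution Outline by Post-processing Architecture

### A. The Controller

The regulator of [1] consists of the internal model and a stabilizer,
$$\dot z=G_1z+G_2\hat e_p,\qquad \dot x_k=A_kx_k+B_kKz,\qquad u=C_kx_k+D_kKz,$$
together with an observer that supplies $\hat e_p$. Let $n$ be the dimension of $x_M=\operatorname{col}(x_p,x_k)$, and set
$$A_{cl}=\begin{bmatrix}A_p&B_pC_k\\0&A_k\end{bmatrix},\quad B_{cl}=\begin{bmatrix}B_pD_k\\B_k\end{bmatrix}K,\quad E_{cl}=\begin{bmatrix}E_p\\0\end{bmatrix},\quad \mathsf H_1=\begin{bmatrix}C_p&0\end{bmatrix},$$
$$\mathfrak A=\begin{bmatrix}A_{cl}&B_{cl}\\0&G_1\end{bmatrix},\quad \mathfrak B_c=\begin{bmatrix}0\\G_2\end{bmatrix},\quad \mathsf H_2=\begin{bmatrix}\mathsf H_1&0\end{bmatrix},\quad \mathfrak A_c=\mathfrak A+\mathfrak B_c\mathsf H_2 .$$
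The observer has state $(\chi_1,\chi_2)\in\mathbb R^{n+n_z}\times\mathbb R^p$, gains $Q$ and $W$, and output $\hat e_p=\mathsf H_2\chi_1$. It evolves by
$$\begin{aligned}\dot\chi_1&=\mathfrak A_c\chi_1+Q\chi_2, & \dot\chi_2&=W\chi_2 &&(t\ne t_k),\\ \chi_1^+&=\chi_1, & \chi_2^+&=e_p-\mathsf H_2\chi_1 &&(t=t_k).\end{aligned}$$

The *non-resonance condition*, Assumption 3 of [1], requires
$$R(\lambda)=\begin{bmatrix}A_{cl}-\lambda I&B_{cl}\\ \mathsf H_1&0\end{bmatrix}\in\mathbb C^{(n+p)\times(n+n_z)}$$
to have full rank for every $\lambda\in\sigma(S)$.

### B. Hybrid Modeling

Let $(X,Z)$ solve the regulator equations
$$XS=A_{cl}X+B_{cl}Z+E_{cl},\qquad \mathsf H_1X=F_p,\qquad ZS=G_1Z . \tag{3}$$
Then $\tilde x=\operatorname{col}(x_M-Xw,\,z-Zw)$ satisfies $\dot{\tilde x}=\mathfrak A\tilde x+\mathfrak B_c\mathsf H_2\chi_1$ and $e_p=\mathsf H_2\tilde x$. Define the estimation error $\eta=\operatorname{col}(\eta_1,\eta_2)$ by $\eta_1=\tilde x-\chi_1$ and $\eta_2=\chi_2-\mathsf H_2\eta_1$. With a timer $\tau$ counting down to the next measurement, the closed loop becomes
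$$\mathcal H_{cl}:\ \begin{cases}\dot\chi_1=\mathfrak A_c\chi_1+N\eta,\quad \dot\eta=h\eta,\quad\dot\tau=-1, & \tau\in[0,T_2],\\[2pt] \chi_1^+=\chi_1,\quad \eta^+=\operatorname{col}(\eta_1,0),\quad \tau^+\in[T_1,T_2], & \tau=0,\end{cases} \tag{4}$$
where
$$N=\begin{bmatrix}Q\mathsf H_2&Q\end{bmatrix},\qquad h=\begin{bmatrix}\mathfrak A-Q\mathsf H_2&-Q\\ W\mathsf H_2-\mathsf H_2(\mathfrak A-Q\mathsf H_2)&W+\mathsf H_2Q\end{bmatrix}.$$
This is the system of [1, Theorem 3], where $\eta$ is called $\tilde\chi$. Its data do not involve $(X,Z)$, so it is defined whether or not (3) is solvable. The set to be stabilized is
$$\mathcal A=\{(\chi_1,\eta,\tau):\ \chi_1=0,\ \eta=0,\ \tau\in[0,T_2]\}.$$

## IV. Main Results

The hypothesis is Assumption 4 of [1].

**Assumption 1.** The matrix $\mathfrak A_c$ is Hurwitz. Moreover, there are a differentiable function $\mathcal W$ and constants $\omega_1,\omega_2,\varrho>0$ such that, for all $\eta$, all $\tau\in[0,T_2]$ and all $\nu\in[T_1,T_2]$,
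$$\omega_1\|\eta\|^2\le\mathcal W(\eta,\tau)\le\omega_2\|\eta\|^2, \tag{5}$$
$$\langle\nabla\mathcal W(\eta,\tau),(h\eta,-1)\rangle\le-\varrho\|\eta\|^2, \tag{6}$$
$$\mathcal W(\operatorname{col}(\eta_1,0),\nu)\le\mathcal W(\eta,0). \tag{7}$$

**Theorem 1.** *Let Assumption 1 hold. Then:*

*(i) For every $\lambda\in\sigma(S)$,*
$$\operatorname{rank}R(\lambda)\ge n+\dim\ker(G_1-\lambda I). \tag{8}$$
*In particular, under (2), $R(\lambda)$ has full rank $n+p$.*

*(ii) The set $\mathcal A$ is GES for $\mathcal H_{cl}$.*

*Proof.* (i) For $\lambda\in\sigma(S)$, the matrix
$$\mathfrak A_c-\lambda I=\begin{bmatrix}I&0\\0&G_2\end{bmatrix}R(\lambda)+\begin{bmatrix}0&0\\0&G_1-\lambda I\end{bmatrix}$$
is invertible, because $\mathfrak A_c$ is Hurwitz. Hence $n+n_z\le\operatorname{rank}R(\lambda)+\operatorname{rank}(G_1-\lambda I)$, which is (8). Under (2), each of the $p$ blocks of $G_1$ contributes an eigenvector for $\lambda$. So the rank of $R(\lambda)$ is at least $n+p$, its number of rows.

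(ii) Maximal solutions are complete, since the linear flow continues until $\tau=0$ and each jump returns to the flow set. Fix $\mu>0$ so small that $F=\mathfrak A_c+\mu I$ is Hurwitz and $2\mu\omega_2\le\varrho$, and consider any solution $\phi=(\chi_1,\eta,\tau)$.

By (5)–(7), $e^{2\mu t}\mathcal W(\eta,\tau)$ increases neither along flows nor at jumps. Thus
$$\|e^{\mu t}\eta(t,j)\|\le\sqrt{\omega_2/\omega_1}\,\|\eta(0,0)\|. \tag{9}$$
The function $v=e^{\mu t}\chi_1$ does not jump, and it solves $\dot v=Fv+N(e^{\mu t}\eta)$. This is a Hurwitz system whose input is bounded by (9), so
$$\|v(t)\|\le\sup_{s\ge0}\|e^{Fs}\|\,\|\chi_1(0,0)\|+\sqrt{\omega_2/\omega_1}\,\|\eta(0,0)\|\int_0^\infty\|e^{Fs}N\|\,ds .$$
Adding the two bounds gives $|\phi(t,j)|_{\mathcal A}\le c\,e^{-\mu t}|\phi(0,0)|_{\mathcal A}$, with $c$ independent of $\phi$.

Finally, jumps are at least $T_1$ apart, so $j\le1+t/T_1$. With $r=\mu T_1/(1+T_1)$, this gives $e^{-\mu t}\le e^{r}e^{-r(t+j)}$. Definition 1 therefore holds with $k=ce^r$. ∎

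This completes the proof of [1, Theorem 3]. To return from (4) to the plant, one needs a solution of all three equations in (3). Non-resonance by itself addresses only the first two. The next result, a version of the classical internal model lemma [5], supplies all three by another dimension count.

**Corollary 1.** *Let Assumption 1 hold, and let the minimal polynomial of $S$ divide the characteristic polynomial of every $\beta_i$. Then (3) is solvable. For all initial conditions and all admissible sampling sequences, $x_M-Xw$, $z-Zw$, $\chi_1$, $\chi_2$ and $e_p$ tend to zero exponentially.*

*Proof.* Let $\mathcal Z=\{Z\in\mathbb R^{n_z\times q}:G_1Z=ZS\}$. By controllability, we may choose coordinates in which each $\beta_i$ is a companion matrix, of size $d_i$ say. For every row $\ell\in\mathbb R^{1\times q}$, the matrix $Z_i=\operatorname{col}(\ell,\ell S,\dots,\ell S^{d_i-1})$ then satisfies $\beta_iZ_i=Z_iS$. Hence $\dim\mathcal Z\ge pq$.

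Consider the linear map
$$(X,Z)\mapsto(XS-A_{cl}X-B_{cl}Z,\ \mathsf H_1X)$$
from $\mathbb R^{n\times q}\times\mathcal Z$ to $\mathbb R^{n\times q}\times\mathbb R^{p\times q}$. If $(X,Z)$ is in its kernel, then $\Pi=\operatorname{col}(X,Z)$ satisfies $\mathfrak A_c\Pi=\Pi S$. Since $\mathfrak A_c$ and $S$ have disjoint spectra, $\Pi=0$. The map is thus injective, and by dimension it is onto. A preimage of $(E_{cl},F_p)$ solves (3).

The convergence follows from Theorem 1(ii), because $\tilde x=\chi_1+\eta_1$, $\chi_2=\eta_2+\mathsf H_2\eta_1$ and $e_p=\mathsf H_2\tilde x$. ∎

### A. The Pre-processing Architecture

The proof of item (ii) never uses the entries of $h$ or $N$, and it remains valid when $\chi_1$ is absent. It therefore also covers Theorems 1 and 2 of [1]. We record the verification for completeness; it is the argument of [1], [6] in condensed form.

The closed loop there has the timer of (4), the flow $\dot\xi=\mathbb A\xi+\mathbb B\theta$, $\dot\theta=H\theta+\mathbb J\xi$, and the jump $(\xi,\theta)^+=(\xi,0)$. Let $W_1=\xi^{\mathrm T}P_1\xi$ and $W_2=e^{\delta\tau}\theta^{\mathrm T}P_2\theta$, with $P_1,P_2\succ0$ and $\delta>0$. Property 1 of [1] asks for positive definite functions $a_1,a_2,b_1,b_2$ and constants $k_1,k_2>0$ such that, throughout the flow set,
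$$\begin{aligned}\dot W_1&\le-a_1(\xi)+a_2(\theta), & b_2(\xi)-a_1(\xi)&\le-k_1\|\xi\|^2,\\ \dot W_2&\le-b_1(\theta)+b_2(\xi), & a_2(\theta)-b_1(\theta)&\le-k_2\|\theta\|^2 .\end{aligned}\tag{10}$$

**Proposition 1** ([1], [6]). *If (10) holds, then $\{0\}\times\{0\}\times[0,T_2]$ is GES. Moreover, (10) holds if there are matrices $0\prec P_3\prec P_4$ and $0\prec P_5\prec P_6$ such that, for $\tau\in\{0,T_2\}$,*
$$\begin{bmatrix}\operatorname{He}(P_1\mathbb A)+P_4&P_1\mathbb B\\ \mathbb B^{\mathrm T}P_1&-P_5\end{bmatrix}\preceq0,\qquad \begin{bmatrix}e^{\delta\tau}(\operatorname{He}(P_2H)-\delta P_2)+P_6&e^{\delta\tau}P_2\mathbb J\\ e^{\delta\tau}\mathbb J^{\mathrm T}P_2&-P_3\end{bmatrix}\preceq0 .$$

*Proof.* Put $\eta=\operatorname{col}(\xi,\theta)$ and $\mathcal W=W_1+W_2$. Then (5) is clear, the sum of the four inequalities in (10) gives (6), and (7) holds because a jump deletes $W_2$. The proof of Theorem 1(ii) yields GES.

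For the second claim, take $a_1,a_2,b_1,b_2$ to be the quadratic forms of $P_4,P_5,P_6,P_3$. The second matrix is affine in $e^{\delta\tau}$, so its inequality holds on all of $[0,T_2]$. The two matrix inequalities are then the left column of (10), and the two orderings give the right column. ∎

### B. Illustrative Example

We show that $\sigma(G_1)=\sigma(S)$ cannot replace (2) in item (i), and that (8) is sharp. Take $p=2$, $A_p=-I_2$, $B_p=C_p=I_2$, and
$$S=G_1=\begin{bmatrix}0&0&0\\0&0&1\\0&-1&0\end{bmatrix},\qquad G_2=\begin{bmatrix}1&0\\0&0\\0&1\end{bmatrix},\qquad K=-\begin{bmatrix}1&0&0\\0&1&1\end{bmatrix},$$
$$A_k=-1,\qquad B_k=\begin{bmatrix}0&1\end{bmatrix},\qquad C_k=\operatorname{col}(0,-1),\qquad D_k=I_2 .$$
The plant is minimal and has no zeros. The block $\beta_1$ is an integrator, $\beta_2$ is an oscillator, and both pairs $(\beta_i,\gamma_i)$ are controllable. The two channels decouple, and
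$$\det(sI-\mathfrak A_c)=(s^2+s+1)(s+1)(s^3+s^2+2s+1),$$
so $\mathfrak A_c$ is Hurwitz.

Choose $Q=-\mathfrak B_c$ and $W=0$. Since $\mathsf H_2\mathfrak B_c=0$, we get
$$h=\begin{bmatrix}\mathfrak A_c&\mathfrak B_c\\-\mathsf H_2\mathfrak A_c&0\end{bmatrix}.$$
Let $P\succ0$ solve $\operatorname{He}(P\mathfrak A_c)=-2I$. Set $b=\|P\mathfrak B_c\|+3\|\mathsf H_2\mathfrak A_c\|$ and $\delta=b^2+1$, and take $0<T_1\le T_2=1/\delta$. The function $\mathcal W=\eta_1^{\mathrm T}P\eta_1+e^{\delta\tau}\|\eta_2\|^2$ satisfies (5) and (7). As $1\le e^{\delta\tau}<3$, its derivative along flows is at most
$$-2\|\eta_1\|^2+2b\|\eta_1\|\|\eta_2\|-\delta\|\eta_2\|^2\le-\|\eta\|^2 .$$
Thus Assumption 1 holds. However,
$$R(0)=\begin{bmatrix}-1&0&0&-1&0&0\\0&-1&-1&0&-1&-1\\0&0&-1&0&-1&-1\\1&0&0&0&0&0\\0&1&0&0&0&0\end{bmatrix},$$
and the third row is the sum of the second and the fifth. So $R(0)$ does not have full rank. Its rank is $4=n+\dim\ker G_1$, which is equality in (8).

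## V. Conclusion

Under the hypotheses of [1], a rank inequality gives non-resonance for a $p$-copy internal model, and a common exponential weight gives global exponential stability of the hybrid closed loop. A further dimension count solves the regulator equations for such an internal model. The synthesis of gains by linear matrix inequalities in [1] is a separate matter and has not been revisited here.
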